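\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float,algorithmic}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}

\title{The Optimal One-Pass Sample Complexity of Generalized Factorization Machine and Rank-One Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
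We determine how many instances are needed to learn a generalized Factorization Machine (gFM) in one pass, with memory proportional to the size of the model. For $d$ dimensional Gaussian features and a second order coefficient matrix of rank $k$, we give an algorithm that stores $O(kd)$ numbers and reaches Frobenius error $\epsilon$ after $O(kd\log(d/(k\epsilon)))$ noise-free instances. The bound contains no condition number and no hidden logarithm. We then prove that every one-pass learner with $B$ bits of memory, $kd\le B\le kd^2$, needs $\Omega(kd[\log(1/\epsilon)+\log_+(d^2/B)])$ instances. For every rank $k\le d/\log^2d$, the algorithm is therefore optimal up to an absolute constant among all learners with the same memory.
\end{abstract}

\section{Introduction}

The Factorization Machine of \citet{rendle} adds a low-rank matrix of pairwise feature interactions to a linear model. Its generalized version, gFM, allows any symmetric matrix of rank $k$. It contains symmetric rank-one matrix sensing and phase retrieval as special cases. The model has $O(kd)$ parameters, so one would like to train it on a stream while keeping only $O(kd)$ numbers.

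\citet{linye} gave a provable one-pass solver. For Gaussian features, their Theorem 1 reaches spectral error $\epsilon$ after $\widetilde O(\kappa^2k^3d\log(1/\epsilon))$ instances. Here $\kappa$ is the condition number of the target matrix and $\widetilde O$ hides polylogarithmic factors. \citet{lin17,lin19} lowered $k^3$ to $k^2$, and the second paper obtains $k$ for a variant without self-interactions. These bounds still involve $\kappa$ and polylogarithmic factors. Without the linear term, \citet{soltani} avoid $\kappa$ with a sample bound quadratic in $k$. \citet{bevw} analyze online SGD for power-law spectra and obtain a nearly optimal sample size when the spectrum is flat. If all instances may be stored, trace norm minimization recovers the matrix exactly from $O(kd)$ of them \citep{cai,chen}. It is natural to ask how much of the gap between one-pass and batch methods is real.

Lower bounds are known for related problems. In linear regression with small quadratic memory, \citet{ssv} proved that the sample size must grow with the accuracy, and \citet{oa1} recently obtained the bound $\Omega(d\log(1/\epsilon))$ for exact labels. In phase retrieval, online SGD takes order $d\log d$ steps to leave a random start \citep{bgj,arnaboldi}, but this is a statement about one algorithm. We are not aware of a published one-pass lower bound for gFM that multiplies $kd$ by either logarithm.

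In this paper we show that the answer is
\[
\Theta\Big(kd\log\frac{d}{k\epsilon}\Big).
\]
The upper bound holds for every spectrum. Its main point is that the costs $kd\log(d/k)$ and $kd\log(1/\epsilon)$ add rather than multiply, even when new eigenvectors have to be found at many scales. The lower bound shows that both costs are paid by every small-memory learner, whatever its running time.

Section 2 fixes the model and explains the difficulties. Section 3 presents the algorithm and the main theorems. Section 4 gives the analysis, with the proofs of the lemmas in the appendix. Section 5 concludes.

\section{Generalized Factorization Machine (gFM)}

The instances $x_1,x_2,\ldots\in\R^d$ are independent standard Gaussian vectors, with labels
\[
y_i=x_i^\top w^*+x_i^\top M^*x_i .
\]
The matrix $M^*$ is symmetric, possibly indefinite, and of rank at most $k$. Its singular values are $\sigma_1^*\ge\dots\ge\sigma_k^*\ge0$. For $\theta=(w,M)$ put $\|\theta\|^2=\|w\|_2^2+\|M\|_F^2$. We normalize the target by $\|\theta^*\|\le1$. This only fixes the unit: $\mathrm{Var}(y)=\|w^*\|_2^2+2\|M^*\|_F^2$, so a constant number of labels gives $\|\theta^*\|$ up to a constant factor, with any fixed confidence.

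\begin{defn}[One-pass learner]
A learner with $B$ bits and $N$ instances keeps a state in $\{0,1\}^B$. At time $i$ it computes its new state from its old state and $(x_i,y_i)$. Its output $\hat\theta$ is a function of its state at time $N$. All these maps are arbitrary Borel functions, and they may depend on $i$ and on a random seed independent of the data. The learner is \emph{$\epsilon$-accurate} if $\Pr(\|\hat\theta-\theta^*\|\le\epsilon)\ge2/3$ for every target.
\end{defn}

We write $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $[M]_k$ for a best rank $k$ approximation of $M$. Projectors are orthogonal, and $P^\perp=I-P$. The letters $c,C$ denote positive \emph{absolute} constants that may change from line to line. Logarithms, entropy $H$ and mutual information $I(\cdot\,;\cdot)$ use base $e$, and $\log_+=\max(\log,0)$.

\subsection{gFM, Rank-One Matrix Sensing and Linear Regression}

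With $O(kd)$ memory we cannot store a $d\times d$ moment matrix. An unknown eigenvector can instead be found by about $\log(d/k)$ power iterations, each on fresh data. If $M^*$ is ill-conditioned, its small eigenvalues become visible only after the large ones have been fitted. Repeating a full search each time the error is halved would cost $kd\log(d/k)\log(1/\epsilon)$ instances. We have to show that most searches can be much cheaper.

For the lower bound, one may try to embed $k$ linear regressions in one gFM. However, every label mixes all of them. Revealing all but one leaves a problem in which every instance is useful, and this gives only $d\log(1/\epsilon)$. Nor is gFM a Gaussian regression in dimension $kd$, since a rank-one measurement is described by only $d$ numbers. Finally, the cost $kd\log(d/k)$ has no counterpart in linear regression. To prove it, we show that a learner who knows little about $M^*$ also learns slowly.

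\section{Adaptive One-Pass gFM}

Like \citet{linye}, we estimate the current error from fresh residuals and apply noisy power iteration \citep{hardt}. Let $\theta=(w,M)$ be the current model, and put $v=w^*-w$ and $R=M^*-M$. For a pair of instances $(x,y),(x',y')$ define
\[
\Delta=(y-x^\top w-x^\top Mx)-(y'-x'^\top w-x'^\top Mx').
\]
Taking the difference removes the bias $\tr R$. From $n$ pairs we form
\begin{equation}\label{eq:est}
\hat v=\frac1n\sum_{i=1}^n\Delta_ix_i,\qquad \hat R=\frac1{2n}\sum_{i=1}^n\Delta_ix_ix_i^\top .
\end{equation}
The matrix $\hat R$ is never stored. We only need one product $\hat RQ$ for a matrix $Q$ known in advance, and we accumulate it one pair at a time.

Algorithm \ref{alg} halves the error in each stage. An attempt searches for missing directions, corrects the model, and tests the result. The first attempt of a stage spends only $O(kd)$ instances on its whole search. This amount is doubled after each rejection.

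\begin{algorithm}
\begin{algorithmic}[1]
\REQUIRE Rank $k$, accuracy $\epsilon$, large absolute constants $C_0,C_1$.
\STATE Set $T=\lceil\log_2(1/\epsilon)\rceil$, $L=\lceil\log_2(4d/k)\rceil$, $\epsilon_t=2^{-t}$, $w=0$, $M=0$.
\FOR{stage $t=0,\ldots,T-1$}
\FOR{attempt $l=0,1,2,\ldots$}
\STATE Abort if the sum of $2^l$ over all attempts so far exceeds $C_1(T+L)$.
\STATE \emph{Search.} Set $n=\lceil2^lkd/L\rceil$. If $8k>d$, let $Q_L=I$. Otherwise take any $Q_0\in\R^{d\times8k}$ with orthonormal columns, and for $i=1,\ldots,L$ let $Q_i=\mathrm{QR}(\hat RQ_{i-1}+\Gamma_i)$. Each $\hat R$ uses $n$ fresh pairs, and $\Gamma_i$ has independent $N(0,\epsilon_t^2/n)$ entries.
\STATE \emph{Correct.} Let $P=QQ^\top$ be the projector on $\mathrm{range}(Q_L)+\mathrm{range}(M)$. With $C_0kd$ fresh pairs, set $w'=w+\hat v$ and $M'=[M+P\hat R+\hat RP-P\hat RP]_k$.
\STATE \emph{Test.} Compute $\Delta$ for the model $(w',M')$ on $C_0kd$ fresh pairs. If at most a fraction $1/500$ of them have $|\Delta|>\epsilon_t/3$, set $(w,M)=(w',M')$ and end the stage.
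\ENDFOR
\ENDFOR
\STATE \textbf{Output:} $(w,M)$.
\end{algorithmic}
\caption{Adaptive One-Pass gFM}\label{alg}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $1\le k\le d$ and $2^{-2^d}\le\epsilon\le1/2$. For every target, with probability at least $9/10$, Algorithm \ref{alg} returns $\hat\theta$ with $\|\hat\theta-\theta^*\|\le\epsilon$. It reads at most
\[
N=Ckd\log\frac{d}{k\epsilon}
\]
instances, each once, stores $O(kd)$ numbers, and uses $O(kdN)$ arithmetic operations. The stored numbers may be rounded so that the memory is $B_0=Ckd\log(d/\epsilon)$ bits. Success probability $1-\eta$ costs a factor $O(\log(2/\eta))$ in $N$.
\end{thm}

Taking accuracy $\epsilon/(C\sqrt{k})$ gives the guarantee of \citet[Theorem 1]{linye},
\[
\|\hat w-w^*\|_2+\|\hat M-M^*\|_2\le\epsilon(\|w^*\|_2+\|M^*\|_2),
\]
from $O(kd\log(d/\epsilon))$ instances. No assumption on $\sigma_k^*$ is needed, so $k$ may overestimate the rank.

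\begin{thm}\label{thm:lower}
Let $d\ge C$, $1\le k\le d$, $0<\epsilon\le c$ and $kd\le B\le kd^2$. Every $\epsilon$-accurate one-pass learner with $B$ bits needs
\[
N\ge c\,kd\Big(\log\frac1\epsilon+\log_+\frac{d^2}{B}\Big)
\]
instances. For $k\ge2$ this holds even if $w^*=0$ is known, that is, for symmetric rank-one matrix sensing.
\end{thm}

\begin{cor}
Let $d\ge C$, $k\le d/\log^2d$ and $e^{-cd}\le\epsilon\le c$. The least number of instances used by an $\epsilon$-accurate one-pass learner with $B_0$ bits is $\Theta(kd\log(d/(k\epsilon)))$.
\end{cor}
\begin{proof}
We have $kd\le B_0\le kd^2$. Also $\log(d^2/B_0)=\log(d/k)-\log(C\log(d/\epsilon))$, and
$\log(C\log(d/\epsilon))\le\log\log d+\frac12\log(1/\epsilon)\le\frac12\log(d/(k\epsilon))$.
\end{proof}

For fixed $\alpha>0$, Theorem \ref{thm:lower} also shows that enlarging the memory to $d^{2-\alpha}$ bits saves at most a constant factor. The limit $B\le kd^2$ is natural. With $O(kd^2)$ real numbers one can store $O(kd)$ instances, which is what the batch methods use.

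\section{Theoretical Analysis}

Apart from the textbook facts in Appendix \ref{app:pre}, the proofs use no outside results.

\subsection{The Upper Bound}

In the next three lemmas the current model is fixed, has rank at most $k$, and satisfies $\|\theta^*-\theta\|\le\epsilon_t$. Call a test \emph{wrong} if it rejects a model with error at most $\epsilon_t/200$, or accepts one with error at least $\epsilon_t/2$.

\begin{lem}\label{lem:mom}
For fixed $a,b\in\R^d$, the estimators \eqref{eq:est} satisfy
\[
\E\|\hat v-v\|_2^2\le Cd\epsilon_t^2/n,\qquad \|a^\top(\hat R-R)b\|_{L^4}\le C\|a\|_2\|b\|_2\,\epsilon_t/\sqrt n .
\]
Each test is wrong with probability at most $e^{-cC_0d}$.
\end{lem}

The search needs no eigengap. The added noise $\Gamma_i$ lets us use the Gaussian oversampling argument of \citet{hmt} in every iteration.

\begin{lem}\label{lem:power}
For every unit eigenvector $u$ of $R$ with eigenvalue $\lambda$,
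\[
\lambda^2\,\E\|(I-Q_LQ_L^\top)u\|_2^2\le Cd\epsilon_t^2/n .
\]
\end{lem}

The effort needed in stage $t$ depends on the spectrum of $M^*$. For a small absolute constant $\gamma$, define
\[
\tau_t=\sup\Big\{\tau>0:\sum_{\sigma_i^*<\tau}\sigma_i^{*2}\le\gamma\epsilon_t^2\Big\}\in(0,\infty].
\]

\begin{lem}\label{lem:attempt}
If $n\ge Cd\epsilon_t^2/\tau_t^2$, then $\|\theta^*-(w',M')\|\le\epsilon_t/200$ with probability at least $3/4$.
\end{lem}

\begin{lem}\label{lem:sum}
$\sum_{t\ge0}\epsilon_t^2/\tau_t^2\le Ck$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Follow the run until it ends or a test is wrong. Until then, stage $t$ starts with error at most $\epsilon_t$. Let $l_t$ be the first attempt whose $n$ satisfies the condition of Lemma \ref{lem:attempt}. Then $2^{l_t}\le1+CL\epsilon_t^2/(k\tau_t^2)$. Attempt $l_t+i$ is reached with probability at most $4^{-i}$. By Lemma \ref{lem:sum},
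\[
\E\sum_{\text{attempts}}2^l\le3\sum_{t<T}2^{l_t}\le C(T+L).
\]
For large $C_1$, the run aborts with probability at most $1/30$. The same display bounds the expected number of tests. As $T+L\le C2^d$, for large $C_0$ a wrong test occurs with probability at most $1/30$. If neither happens, the final error is at most $2^{-T}\le\epsilon$. Attempt $l$ reads $O(2^lkd)$ instances, which gives the bound on $N$.

We keep $M$ as an eigendecomposition with $k$ terms. Each instance costs $O(kd)$ operations. The matrix truncated in the correction step has its range in the span of $Q$ and $\hat RQ$. So each truncation or QR step costs $O(k^2d)$, counting an eigendecomposition of order $O(k)$ as $O(k^3)$ operations. An attempt has $O(L)\le O(d)$ such steps, so the total is $O(kdN)$.

Now round all stored numbers, after each instance, to multiples of $(\epsilon/d)^{C}$. Add $\Gamma_i$ only after $\hat RQ_{i-1}$ has been accumulated, and let $Q_i,Q$ still denote the exact bases before rounding. Since $N\le\mathrm{poly}(d/\epsilon)$, every computed residual, product and corrected model differs from its exact formula by at most $(\epsilon/d)^{C'}$ in $L^4$, where $C'$ is as large as we wish. Lemma \ref{lem:power} uses only that the error of the product obeys the $L^4$ bound of Lemma \ref{lem:mom} and is independent of $\Gamma_i$. Both properties survive. Rounding the factors of $M$ preserves its rank bound, and the correction and the test have slack of order $\epsilon_t$. With probability $29/30$, all stored numbers are at most $\mathrm{poly}(d/\epsilon)$ in size; we abort otherwise. Hence $O(\log(d/\epsilon))$ bits per number suffice.

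For confidence $1-\eta$, make $O(\log(2/\eta))$ consecutive runs with accuracy $\epsilon/100$. Test each output on $O(\log(2/\eta))$ pairs, with $2\epsilon$ in place of $\epsilon_t$, and return the first one accepted.
\end{proof}

\subsection{The Cost of High Accuracy}\label{sec:acc}

For both lower bounds we draw the target from a prior and fix a seed that is at least as good as the average. By Lemma \ref{lem:quant}, we may assume that the learner sees a label $y$ only through its \emph{cell} $\lfloor y/\delta\rfloor$, where $\delta$ is as small as we like. We cut the stream into batches of $m$ instances, padding the last batch if necessary.

Put $r=\max(1,\lfloor k/2\rfloor)$, $p=d-r$ and $D=pr\ge kd/6$. Take $m=\lfloor D/16\rfloor\ge r$ and $q=\lfloor p/8\rfloor$. Let $A$ be uniform in the unit Frobenius ball of $\R^{p\times r}$, and split $x=(g,z)\in\R^r\times\R^p$. For $k\ge2$ take
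\[
w^*=0,\qquad M^*=\frac12\begin{pmatrix}0&A^\top\\A&0\end{pmatrix},\qquad\text{so that}\quad y=z^\top Ag .
\]
For $k=1$ take $M^*=0$ and $w^*=(0,A)$, and read $g$ as $1$ below. An $\epsilon$-accurate output estimates $A$ within $2\epsilon$; we call this success. We will condition on all the $g_i$ and rescale the labels, so that $\|g_i\|_2=1$.

We use the backward induction of \citet{oa1}, whose moment computation has a predecessor in \citet{ssv}. The notion of resolution below is their invariant, and the case $r=1$ is essentially their theorem. The new work is to carry it across $\Theta(kd)$ rank-one measurements at once.

\begin{defn}
A function $f:\R^{p\times r}\to[0,1]$ has \emph{resolution} $u$ if its average over every Frobenius ball of radius $R\le1$ is at most $(u/R)^{D/2}$. The \emph{spread} of unit vectors $g_1,\ldots,g_m$ is the largest $\omega\le1$ such that
\begin{itemize}
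\item[(i)] $\|[g_1,\ldots,g_m]\|_2\le\omega^{-1}\sqrt{m/r}$;
\item[(ii)] among any $j\ge r$ of the vectors there are $r$ whose determinant is at least $(\omega(j/m)^4)^r$ in absolute value.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:spread}
For independent uniform unit vectors, $\E\log(1/\omega)\le C$.
\end{lem}

For a state $s$ between two batches, let $f_s(A)$ be the probability of success when the learner continues from $s$ and the target is $A$.

\begin{lem}\label{lem:back}
Let $\delta\le\epsilon/\sqrt r$. Suppose a batch has spread $\omega$, and all $f_s$ after it have resolution $u\ge\epsilon$. Then all $f_s$ before it have resolution
\[
u\,(C/\omega)^C\,2^{2B/(qD)}\,\epsilon^{-2/p}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}, first term]
There are at most $2^B$ outputs, so $2^B(2\epsilon)^D\ge2/3$. Since $B\le kd^2$, both $2^{2B/(qD)}$ and $\epsilon^{-2/p}$ are at most $C$.

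With probability at least $1/2$ over the $g_i$, the conditional success probability is at least $1/3$. By Lemma \ref{lem:spread} and Markov's inequality, we can fix such $g_i$ whose batches also satisfy $\sum\log(1/\omega)\le C\lceil N/m\rceil$. After passing to cells, the success probability is still at least $1/4$.

At the end of the stream, each $f_s$ is the indicator of a ball of radius $2\epsilon$, so it has resolution $2\epsilon$. By Lemma \ref{lem:back}, the initial state has resolution $u=2\epsilon\,e^{C\lceil N/m\rceil}$. Averaging over the unit ball gives $u^{D/2}\ge1/4$. Thus $\lceil N/m\rceil\ge c\log(1/(4\epsilon))$, and $N\ge ckd\log(1/\epsilon)$ for small $\epsilon$.
\end{proof}

\subsection{The Cost of Initialization}\label{sec:init}

Put $\beta=B/d^2$, so that $k\le\beta d$. We may assume that $\beta$ is below a small absolute constant, since otherwise the first term of Theorem \ref{thm:lower} dominates. Let $\pi$ be the law of a matrix $U\in\R^{d\times k}$ with independent $N(0,1/d)$ entries. Take $w^*=0$ and $M^*=UU^\top/(2\sqrt k)$, and rescale the label to $y=\|U^\top x\|_2^2$. We use cells of width $\delta\le1$.

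Here success means that $\|\hat M-M^*\|_F\le0.1$ and that all singular values of $U$ lie in $[0.9,1.1]$. The second condition has probability at least $0.99$ and implies $0.4\le\|M^*\|_F\le1$. So the learner succeeds with probability at least $0.6$.

\begin{lem}\label{lem:need}
If a finite random variable $\cT$ determines an estimate that succeeds with probability at least $1/2$, then $I(U;\cT)\ge kd/100$.
\end{lem}

We show that the information needs $\Omega(kd)$ instances to double, once it is above a small initial level. Geometric growth of information also underlies the matrix-vector query bound of \citet{simchowitz}. To exploit the memory limit we use independent draws from the posterior, called replicas. \citet{oa2} used replicas for this purpose in linear regression.

\begin{lem}[Replicas]\label{lem:rep}
Let $U$ have any law, and let $X=[x_1,\ldots,x_m]$ be standard Gaussian and independent of $U$. Let $\ell$ be a discrete function of $X^\top U$ with finite entropy, and let $S'$ be a finite-valued function of $(X,\ell)$. Given $(X,\ell)$, draw $U_1,\ldots,U_q$ independently from the conditional law of $U$. Put $\TC=\sum_aI(U_a;U_{<a})$. Then $\TC$ is finite, and
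\[
qI(U;S')\le H(S')+\TC,\qquad \TC\le(q-1)H(\ell\mid X)-\E\log F .
\]
Here $F=F(U_1,\ldots,U_q,X)\ge0$ is any function whose Gaussian average over $X$ is at most $1$ for fixed $U_1,\ldots,U_q$, and whose logarithm has an integrable negative part.
\end{lem}

For large rank the label is nearly Gaussian, and a long batch can be treated directly.

\begin{lem}[Large rank]\label{lem:large}
Let $k\ge C$ and $m=\lfloor c_0kd\rfloor$, where $c_0$ is a small absolute constant. The states $S,S'$ before and after a batch satisfy
\[
I(U;S')\le2I(U;S)+Ckd\,(\beta^{1/2}+k^{-1/2}).
\]
\end{lem}

For small rank we use short batches. Set
\[
\rho=\beta^{1/100},\quad h=\rho d,\quad J=\lceil\rho^2d\rceil,\quad m=\lceil\rho^{20}d\rceil,\quad q=\lceil\rho^{60}d\rceil .
\]
Note that $d\ge\rho^{-100}$. Two devices are used in the analysis only; the learner sees neither.

The first is a \emph{transcript} $\cT_t$ that stops when the posterior becomes too large, in the spirit of \citet{raz}. After each batch, append the learner's state. Let $\mu$ be the law of $U$ given the transcript so far, and let $\mathcal A=\{d\mu/d\pi>e^h/2\}$. Append one more bit, which says ``stop'' if $U\in\mathcal A$ or $\mu(\mathcal A)>1/2$. Nothing is appended after a stop. Given a running transcript, the law of $U$ is at most $e^h\pi$. Given a stopped one, it puts mass at least $1/2$ on a set of $\pi$-measure at most $2e^{-h}$, so its divergence from $\pi$ is at least $h/4$. Therefore
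\begin{equation}\label{eq:stop}
\Pr(\cT_t\text{ has stopped})\le4I(U;\cT_t)/h .
\end{equation}

The second is \emph{pinning} \citep{montanari,rt}. Let $x_1',x_2',\ldots$ be fresh standard Gaussian vectors, let $j$ be uniform on $\{0,\ldots,J-1\}$, and put $W=(j,(x_l',U^\top x_l')_{l\le j})$. A projection known only to the analyst also appears in \citet{oa2}. Define $I_t=I(U;\cT_t\mid W)$.

\begin{lem}[Small rank]\label{lem:small}
If $k\le\rho^{-1/2}$, then $I(U;\cT_t)\le2I_t$ and
\[
I_{t+1}\le\Big(1+\frac{8m}{kd}\Big)I_t+Ck^Cm\rho^{3/2}.
\]
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}, second term]
Let $c_1$ be a small absolute constant. Suppose first that $k\le\rho^{-c_1}$ and $N\le\frac1{32}kd\log(1/\rho)$. Since $I_0=0$, Lemma \ref{lem:small} gives, at $t=\lceil N/m\rceil$,
\[
I(U;\cT_t)\le Ck^Cd\rho^{3/2}e^{8N/(kd)}\le Ck^C\rho^{1/4}h\le h/50 .
\]
By \eqref{eq:stop}, the transcript contains the final state with probability at least $0.9$. It thus determines an estimate that succeeds with probability at least $1/2$. As $h/50<kd/100$, this contradicts Lemma \ref{lem:need}.

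Now suppose $k>\rho^{-c_1}$, so that $k\ge C$. Lemmas \ref{lem:need} and \ref{lem:large} give
\[
2^{\lceil N/m\rceil}\,C(\beta^{1/2}+\rho^{c_1/2})\ge1/100,\qquad m=\lfloor c_0kd\rfloor .
\]
In both cases $N\ge ckd\log(1/\beta)$. Averaging this with the bound of Section \ref{sec:acc} proves the theorem.
\end{proof}

\section{Conclusion}

With memory for $O(kd)$ numbers, the one-pass sample complexity of gFM is $\Theta(kd\log(d/(k\epsilon)))$ for $k\le d/\log^2d$ and $e^{-cd}\le\epsilon\le c$. The condition number and the extra powers of $k$ in earlier guarantees can be removed, while the remaining logarithm cannot. We have treated exact labels and Gaussian features only, and we have not optimized constants.

\appendix

\section{Preliminary}\label{app:pre}

We use Hoeffding's, Bernstein's and Pinsker's inequalities, and the following standard facts \citep{blm,janson,muirhead,vershynin}.

\begin{itemize}
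\item[(P1)] A polynomial $f$ of degree $j$ in Gaussian variables satisfies $\|f\|_{L^p}\le(p-1)^{j/2}\|f\|_{L^2}$ for $p\ge2$.
\item[(P2)] Let $\Omega$ be a standard Gaussian $a\times b$ matrix, $a\le b$. Then $\E\|\Omega\|_2\le\sqrt a+\sqrt b$. Its singular values lie within $\sqrt a+t$ of $\sqrt b$ with probability at least $1-2e^{-t^2/2}$. If $b\ge a+2$, then $\E(\Omega\Omega^\top)^{-1}=I/(b-a-1)$. The Cholesky factor of $\Omega\Omega^\top$ has independent entries, distributed as $\chi_b,\ldots,\chi_{b-a+1}$ on the diagonal and as $N(0,1)$ below it.
\item[(P3)] $\E_\mu f\le\KL(\mu\|\mu_0)+\log\E_{\mu_0}e^f$. In particular, if $\mu_0$ is Gaussian with covariance at most $I/d$, the squared distance between the means of $\mu$ and $\mu_0$ is at most $2\KL(\mu\|\mu_0)/d$.
\end{itemize}

\begin{lem}\label{lem:quant}
Fix a prior and a deterministic learner. For every sufficiently small dyadic $\delta$, some learner with the same states sees labels only through their cells and has the same output with probability at least $0.99$.
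\end{lem}
\begin{proof}
The $\sigma$-fields generated by $(x_i,\lfloor2^ly_i\rfloor)$ increase to the one generated by $(x_i,y_i)$. Fix a time and an old state. By martingale convergence, the new state agrees with a function of $(x_i,\lfloor2^ly_i\rfloor)$ with probability tending to one. Take a union bound over the finitely many times and states.
\end{proof}

\section{Proof of Lemmas for the Upper Bound}

\subsection{Proof of Lemma \ref{lem:mom}}

Gaussian moments give $\E\Delta x=v$, $\E\Delta xx^\top=2R$ and $\E\Delta^2=2\|v\|_2^2+4\|R\|_F^2$. By (P1), $\E\Delta^4\le81(\E\Delta^2)^2$. By Cauchy--Schwarz, for unit $a,b$ the variables $\Delta\,a^\top x$ and $\Delta(a^\top x)(b^\top x)$ have variance at most $C\epsilon_t^2$. Averaging $n$ copies and applying (P1) proves both bounds.

If the tested model has error at most $\epsilon_t/200$, Markov's inequality gives $\Pr(|\Delta|>0.3\epsilon_t)\le1/900$. If its error is at least $\epsilon_t/2$, the Paley--Zygmund inequality gives $\Pr(|\Delta|\ge\epsilon_t/2)\ge1/324$. Hoeffding's inequality finishes the proof. \qed

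\subsection{Proof of Lemma \ref{lem:power}}

Assume $8k\le d$ and $\lambda\ne0$, since otherwise there is nothing to prove. Put $\nu=\epsilon_t/\sqrt n$. Let $V\in\R^{d\times2k}$ have orthonormal columns whose span contains $\mathrm{range}(R)$, and let $\Pi=I-VV^\top$. We construct vectors $h_i$ with $V^\top h_i=0$ and $u+h_i\in\mathrm{range}(Q_i)$.

Condition on the first $i\ge1$ iterations. Write $u+h_i=Q_ia$, so that $\|a\|_2^2=1+\|h_i\|_2^2$. The next matrix to be orthogonalized is
\[
Y=RQ_i+F,\qquad F=G+\Gamma_{i+1},\qquad G=(\hat R-R)Q_i .
\]
The kernel of $V^\top(RQ_i+G)$ meets $a^\perp$ in dimension at least $6k-1\ge5k$. Let $K\in\R^{8k\times5k}$ have orthonormal columns in this intersection. Then
\[
\Omega:=\nu^{-1}V^\top YK=\nu^{-1}V^\top\Gamma_{i+1}K
\]
is a standard Gaussian $2k\times5k$ matrix, independent of $(G,\Gamma_{i+1}a,\Pi\Gamma_{i+1})$.

Put $b=V^\top Fa$ and $a'=\nu^{-1}K\Omega^\dagger b$. Then $V^\top Ya'=b$, and so
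\[
Y(a-a')=\lambda u+\Pi F(a-a').
\]
We may therefore take $h_{i+1}=\Pi F(a-a')/\lambda$. Given $(G,\Gamma_{i+1}a,\Pi\Gamma_{i+1})$, the vector $\Omega^\dagger b$ is rotation invariant. By (P2), its mean squared norm is $\|b\|_2^2/(3k-1)$. Hence
\[
\E\|\Pi Fa'\|_2^2\le\frac{\E\,\|F\|_F^2\|b\|_2^2}{10k^2\nu^2}\le\frac{C(kd\nu^2)(k\nu^2\|a\|_2^2)}{k^2\nu^2}=Cd\nu^2\|a\|_2^2,
\]
by Cauchy--Schwarz and the $L^4$ bound of Lemma \ref{lem:mom}. Also $\E\|Fa\|_2^2\le Cd\nu^2\|a\|_2^2$. Thus
\[
\E\|h_{i+1}\|_2^2\le\alpha(1+\E\|h_i\|_2^2),\qquad\alpha=Cd\nu^2/\lambda^2 .
\]

In the first iteration, use the same construction with $a=0$ and $b=V^\top u$. It gives $Ya'=u+h_1$ with $\E\|h_1\|_2^2\le Cd/k$. If $\alpha\le1/2$, then $\E\|h_L\|_2^2\le2\alpha+\alpha2^{2-L}Cd/k\le C\alpha$, which is the claim. If $\alpha>1/2$, the claim follows from $\|u\|_2=1$. \qed

\subsection{Proof of Lemma \ref{lem:attempt}}

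Since $P^\perp M=0$, we have $P^\perp R=P^\perp M^*$. We split $Z=P^\perp RP^\perp=P^\perp M^*P^\perp$ in two ways. Assume first that $\tau=\tau_t$ is finite.

Splitting the spectrum of $R$ at absolute value $\gamma\tau$ gives $Z=A_1+E_1$ with $\|A_1\|_2\le\gamma\tau$. At most $\epsilon_t^2/(\gamma\tau)^2$ eigenvalues exceed this level. By Lemma \ref{lem:power} and the assumption on $n$,
\[
\E\|E_1\|_F^2\le\frac{\epsilon_t^2}{\gamma^2\tau^2}\cdot\frac{Cd\epsilon_t^2}{n}\le\gamma\epsilon_t^2 .
\]
Splitting the spectrum of $M^*$ at $\tau$ gives $Z=A_2+E_2$ with $\|E_2\|_F^2\le\gamma\epsilon_t^2$. With $u_i^*$ the eigenvectors of $M^*$,
\[
\|A_2\|_*\le\sum_{\sigma_i^*\ge\tau}\sigma_i^*\|P^\perp u_i^*\|_2^2\le\|P^\perp M^*\|_F^2/\tau\le\epsilon_t^2/\tau .
\]
Expand $\langle A_1,A_2\rangle=\langle Z-E_1,Z-E_2\rangle$ and use $2\langle Z,E_1+E_2\rangle\le\|Z\|_F^2+\|E_1+E_2\|_F^2$. This gives
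\[
\|Z\|_F^2\le2\langle A_1,A_2\rangle+\|E_1\|_F^2+\|E_2\|_F^2 .
\]
So $\E\|Z\|_F^2\le4\gamma\epsilon_t^2$. This also holds if $\tau_t=\infty$, since then $\|M^*\|_F^2\le\gamma\epsilon_t^2$.

Before truncation, the corrected matrix is within $\|Z\|_F+2\|(\hat R-R)Q\|_F$ of $M^*$. Truncation at most doubles this distance. As $Q$ has at most $9k$ columns, Lemma \ref{lem:mom} gives $\E\|\theta^*-(w',M')\|^2\le C(\gamma+1/C_0)\epsilon_t^2$, with $C$ independent of $\gamma$ and $C_0$. Take $\gamma$ small and $C_0$ large, and apply Markov's inequality. \qed

\subsection{Proof of Lemma \ref{lem:sum}}

Let $F_j=\sum_{\sigma_i^*\le2^{-j}}\sigma_i^{*2}$. If $2^{-j-1}<\tau_t\le2^{-j}$, then $\gamma\epsilon_t^2<F_j$ by the definition of $\tau_t$. The numbers $\epsilon_t^2$ decrease geometrically, so their sum over such $t$ is at most $2F_j/\gamma$. Therefore
\[
\sum_t\frac{\epsilon_t^2}{\tau_t^2}\le\frac8\gamma\sum_j4^jF_j=\frac8\gamma\sum_{\sigma_i^*>0}\sigma_i^{*2}\sum_{j:\,2^j\le1/\sigma_i^*}4^j\le\frac{11k}\gamma .\qquad\qed
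\]

\section{Proof of Lemmas for High Accuracy}

\subsection{Proof of Lemma \ref{lem:spread}}

Multiplying the $g_i$ by independent $\chi_r$ variables gives a Gaussian matrix. By Jensen's inequality and (P2), $\E\|[g_1,\ldots,g_m]\|_2\le C\sqrt{m/r}$. So (i) fails for a given $\omega$ with probability at most $C\omega$.

The absolute determinant of $r$ of the vectors is a product of independent factors. The $l$-th factor is the length of an $l$ dimensional projection of a uniform unit vector. Hence
\[
\E|\det|^{-1/2}=\prod_{l=1}^r\frac{\E\chi_l^{-1/2}}{\E\chi_r^{-1/2}}\le\prod_{l=1}^rC(r/l)^{1/4}\le C^r,
\]
and $\Pr(|\det|<a^r)\le(Ca)^{r/2}$. A set of $j\ge r$ indices contains at least $j/(2r)$ disjoint groups of size $r$. So for small $\omega$, (ii) fails with probability at most
\[
\sum_{j\ge r}\binom mj\big(C\omega(j/m)^4\big)^{j/4}\le\sum_{j\ge1}(C\omega)^{j/4}\le C\omega^{1/4}.
\]
Integrating these tails proves the lemma. \qed

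\subsection{Proof of Lemma \ref{lem:back}}

Fix a ball $\cB$ with center $A_0$ and radius $R\le1$. We may assume $R\ge u$. Put $\varrho=R/\sqrt r\ge\delta$ and $\vartheta=(u/R)^{D/2}\ge\epsilon^{D/2}$. For $f$ of resolution $u$, let $\nu$ be $f$ times the uniform probability on $\cB$. Its total mass is at most $\vartheta$.

Let $L_1,\ldots,L_m\subset\R^p$ be any affine subspaces of dimension at most $q$, and put $\alpha_i(A)=\min\{1,\dist(Ag_i,L_i)/\varrho\}$. Steps 1 to 3 prove that
\begin{equation}\label{eq:riesz}
\int\prod_{i=1}^m\alpha_i^{-1}\,d\nu\le\Lambda\vartheta,\qquad\Lambda=(C/\omega)^{CD}\epsilon^{-r}.
\end{equation}

\emph{Step 1: tubes.} Let $\mathcal L\subset\R^{p\times r}$ be affine of dimension at most $D/4$, and let $\tau\le1/2$. The points of $\cB$ within $\tau R$ of $\mathcal L$ are covered by $(3/\tau)^{D/4}$ balls of radius $2\tau R$. Each has $\nu$-mass at most $(2\tau)^{D/2}\vartheta$. Hence
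\begin{equation}\label{eq:tube}
\nu\{\dist(A,\mathcal L)\le\tau R\}\le C^D\tau^{D/4}\vartheta .
\end{equation}
For $\tau>1/2$ this bound is trivial.

\emph{Step 2: all but the $r$ smallest distances.} Sort $\alpha_{(1)}\le\dots\le\alpha_{(m)}$. Define
\[
a_j=\omega(j/m)^4,\qquad t_j=(a_j/2)^8,\qquad\tau(A)=\min\{1,\min_{j\ge r}\alpha_{(j)}/t_j\}.
\]
Suppose $\tau(A)\le\tau<1$. By (ii) there are $j$ and a set $I$ of $r$ indices such that $\alpha_i\le\tau t_j$ on $I$, and $G_I=[g_i]_{i\in I}$ has $|\det G_I|\ge a_j^r$. Thus $AG_I$ is within Frobenius distance $\tau t_jR$ of $\prod_{i\in I}L_i$.

Let $n$ singular values of $G_I$ be smaller than $t_j$. The squares of all singular values sum to $r$, and $s\le e^{s^2/2}$. So $a_j^r\le t_j^ne^{r/2}$, which forces $n\le r/8$. Let $G^+$ invert $G_I$ on the other singular directions and vanish on these $n$. Then $\|G^+\|_2\le1/t_j$ and
\[
A=(AG_I)G^++A(I_r-G_IG^+).
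\]
So $A$ is within $\tau R$ of an affine space of dimension at most $qr+pr/8\le D/4$. This space depends only on $(j,I)$, for which there are at most $m2^m$ choices.

By \eqref{eq:tube}, $\nu\{\tau(A)\le\tau\}\le C^D\tau^{D/4}\vartheta$. Since $2m\le D/8$, it follows that $\int\tau(A)^{-2m}d\nu\le C^D\vartheta$. Also, $m^m/m!\le e^m$ gives
\[
\prod_{j>r}\alpha_{(j)}^{-1}\le\tau(A)^{-m}\prod_{j\le m}t_j^{-1}\le(C/\omega)^{8m}\tau(A)^{-m}.
\]

\emph{Step 3: the $r$ smallest distances.} Let $\Pi(A)=\prod_{j\le r}\alpha_{(j)}^{-1}$. Fix a set $I$ of $r$ indices; by (ii), $|\det G_I|\ge(\omega/m^4)^r$. Let $A$ be uniform on $\cB$. The columns of $(A-A_0)G_I/R$ lie in the unit ball of $\R^p$, and their joint density is at most $D^{D/2}(m^4/\omega)^D$. Each $\alpha_i$ is at least the smaller of $1$ and the distance from the $i$-th column to an affine space of dimension at most $q$.

The part of the unit ball within $s\le1$ of such a space has volume at most $2^ps^{7p/8}$. Integrating column by column and summing over $I$ gives $\int\Pi^{p/2}d\nu\le(Cd/\omega)^{CD}$. By H\"older's inequality,
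\[
\int\tau(A)^{-m}\Pi\,d\nu\le(C^D\vartheta)^{1/2}\,(Cd/\omega)^{Cr}\,\vartheta^{1/2-2/p}.
\]
Since $d^r\le C^D$ and $\vartheta^{-2/p}\le\epsilon^{-r}$, this proves \eqref{eq:riesz}.

\emph{Step 4: collisions.} Let $\ell(A)\in\mathbb Z^m$ list the cells of the labels $z_i^\top Ag_i$, and write $\nu(\ell)=\nu\{A:\ell(A)=\ell\}$. Fix $A_1,\ldots,A_q$. Expose the Gaussian variables $z_i^\top(A_a-A_1)g_i$ in the order $a=2,\ldots,q$. This gives
\[
\Pr\big(\ell(A_1)=\dots=\ell(A_q)\big)\le\prod_{a=2}^q\prod_{i=1}^m\frac{\delta}{\dist(A_ag_i,\ \mathrm{aff}\{A_bg_i:b<a\})}.
\]
Integrating $A_q,\ldots,A_2$ in turn with \eqref{eq:riesz}, we obtain
\begin{equation}\label{eq:coll}
\E\sum_\ell\nu(\ell)^q\le\vartheta\big((\delta/\varrho)^m\Lambda\vartheta\big)^{q-1}.
\end{equation}

\emph{Step 5: the number of cells.} Let $\mathcal N$ be the number of values of $\ell(A)$ on $\cB$. The label vectors lie in an $\ell_1$ ball of radius $RY$, where $Y=\max_{\varsigma\in\{\pm1\}^m}\|\sum_i\varsigma_iz_ig_i^\top\|_F$. Comparing volumes gives $\mathcal N\le(2e(1+RY/(m\delta)))^m$. By (i),
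\[
\E Y^m\le2^m\big(\omega^{-1}\sqrt{m/r}\big)^m\,\E\chi_D^m\le\big(Cm/(\omega\sqrt r)\big)^m .
\]
Hence $\E\mathcal N\le(C\varrho/(\omega\delta))^m$.

\emph{Step 6: the choice of the next state.} From a state $s$, the state after the batch is a function $s'(z,\ell)$. Let $\nu_{s'}$ be the measure built from $f_{s'}$. By H\"older's inequality, the average of $f_s$ over $\cB$ is
\[
\E\sum_\ell\nu_{s'(z,\ell)}(\ell)\le(\E\mathcal N)^{1-1/q}\Big(\sum_{s'}\E\sum_\ell\nu_{s'}(\ell)^q\Big)^{1/q}\le2^{B/q}(C/\omega)^m\Lambda\vartheta .
\]
The last step uses \eqref{eq:coll} and Step 5; the powers of $\delta/\varrho$ cancel. Raising the factor in front of $\vartheta$ to the power $2/D$ gives the claim. \qed

\section{Proof of Lemmas for Initialization}

\subsection{Proof of Lemma \ref{lem:need}}

Let $P$ project on the range of $[\hat M]_k$. On success, $\|P^\perp M^*\|_F\le\|M^*-[\hat M]_k\|_F\le0.2$. Then $\|PM^*\|_F\ge0.2$, and so $\|PU\|_F^2\ge k/9$. For a fixed $P$ of rank at most $k$, $\E_\pi\exp(\frac d4\|PU\|_F^2)\le2^{k^2/2}$. By (P3), $I(U;\cT)\ge kd/72-k^2\ge kd/100$. \qed

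\subsection{Proof of Lemma \ref{lem:rep}}

Write $Z=(X,\ell)$ and $\mathbf U=(U_1,\ldots,U_q)$. Conditional independence and the chain rule give
\[
I(\mathbf U;Z)=qI(U;Z)-\TC .
\]
The same argument given $S'$ yields $I(\mathbf U;Z\mid S')\le qI(U;Z\mid S')$. Therefore
\[
I(\mathbf U;Z)\le H(S')+qI(U;Z)-qI(U;S').
\]
As $I(U;Z)=H(\ell\mid X)$ is finite, the first inequality follows.

Since $(U_1,X)$ determines $\ell$, we have $I(\mathbf U;Z)=I(\mathbf U;X)+H(\ell\mid X)$. Thus $\TC=(q-1)H(\ell\mid X)-I(\mathbf U;X)$. By (P3), $I(\mathbf U;X)\ge\E\log F$. \qed

\subsection{Proof of Lemma \ref{lem:large}}

Apply Lemma \ref{lem:rep} conditionally on $S$, with $q=\lceil\sqrt B/k\rceil$, and let $\TC$ denote the average over $S$. Note that $qk\le2\sqrt\beta\,d\le d/4$. Each pair $(U_a,X)$ has the law of $(U,X)$. Let $P_a$ project on the span of the columns of $U_1,\ldots,U_{a-1}$, and put $G_a=U_a^\top P_a^\perp U_a$.

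\emph{Step 1: overlap costs information.} With $\psi(s)=s-1-\log s\ge0$, define
\[
\Phi_a=\|P_aU_a\|_F^2+\tr\,\psi(G_a)=\|U_a\|_F^2-k-\log\det G_a .
\]
Suppose for a moment that $U_a\sim\pi$ is independent of $P_a$. By (P2), $d\Phi_a$ is then a sum of independent terms. At most $qk^2$ of them are squares of standard normals. The other $k$ have the form $d\psi(\chi_f^2/d)$ with $d-qk\le f\le d$. By Stirling's formula,
\[
\E e^{\frac d4\psi(\chi_f^2/d)}=e^{-d/4}\,\frac{(d/2)^{f/2}\,\Gamma(f/2-d/4)}{(d/4)^{f/2-d/4}\,\Gamma(f/2)}\le e^{Cqk}.
\]
So $\E e^{d\Phi_a/4}\le e^{Cqk^2}$ under independence. For the actual replicas, (P3) and $\E\|U_a\|_F^2=k$ give
\begin{equation}\label{eq:overlap}
\E\|P_aU_a\|_F^2\le\E\Phi_a=-\E\log\det G_a\le\tfrac4d\big(I(U_a;S,U_{<a})+Cqk^2\big).
\end{equation}
In particular, $G_a$ is invertible almost surely.

\emph{Step 2: the function $F$.} Fix the replicas and let $x_i$ be standard Gaussian. Let $p_{ai}$ be the probability, given $P_ax_i$, that $U_a$ and $U_1$ assign the same cell to $x_i$. Let $F$ be the indicator that all replicas agree on all cells, divided by $\prod_{a\ge2}\prod_ip_{ai}$. The factors of $F$ with index below $a$ are functions of $P_aX$. Conditioning successively for $a=q,\ldots,2$ shows that $F$ has Gaussian average $1$. Hence
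\begin{equation}\label{eq:tc}
\TC\le\sum_{a=2}^q\sum_{i=1}^m\big(H(\ell_i)+\E\log p_{ai}\big).
\end{equation}
Put $\xi=k^{-1/2}+k/d$. The label is distributed as $\chi_k^2\chi_d^2/d$ with independent factors, so its variance is $2k(1+O(k/d))$. Spread each cell uniformly and apply the Gaussian maximum entropy bound. This gives
\begin{equation}\label{eq:ent}
H(\ell_i)\le\log(\sqrt{4\pi k}/\delta)+\tfrac12+C\xi .
\end{equation}

\emph{Step 3: a density bound.} Let $g\sim N(b,G)$ in $\R^k$. The characteristic function of $\|g\|_2^2$ at $s$ has modulus at most
\[
\det(I+4s^2G^2)^{-1/4}\le\big(1+4s^2(\det G)^{2/k}\big)^{-k/4},
\]
by convexity of $\log(1+e^x)$. By Fourier inversion, its density is at most $(1+C/k)(4\pi k)^{-1/2}(\det G)^{-1/k}$.

Suppose $\|G\|_2\le4$ and $|\lambda|\le1/16$. Tilting the law of $g$ by $e^{\lambda\|g\|_2^2}$ gives a Gaussian with covariance $G(I-2\lambda G)^{-1}$. Moreover,
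\begin{align*}
\log\E e^{\lambda\|g\|_2^2}&=-\tfrac12\log\det(I-2\lambda G)+\lambda b^\top(I-2\lambda G)^{-1}b\\
&\le\lambda\tr G+\lambda^2\|G\|_F^2+Ck|\lambda|^3+(\lambda+16\lambda^2)\|b\|_2^2 .
\end{align*}
Apply the density bound to the tilted law and undo the tilt. The probability $p$ that $\|g\|_2^2$ falls in the cell of $y$ then satisfies
\begin{align*}
\log p\le{}&\log\frac\delta{\sqrt{4\pi k}}-\frac{\log\det G}k-\lambda(y-\tr G)+\lambda^2\|G\|_F^2\\
&+(\lambda+16\lambda^2)\|b\|_2^2+C(k|\lambda|^3+|\lambda|+1/k).
\end{align*}
For $\lambda=0$ no bound on $\|G\|_2$ is needed.

\emph{Step 4: summing over the batch.} Fix $a$. Use Step 3 with $G=G_a$, $b=U_a^\top P_ax_i$ and $y=\|U_a^\top x_i\|_2^2$. Put $\bar y_i=y-\|U_a\|_F^2$. If $\|U_a\|_2\le2$, let $\lambda_i$ be $\bar y_i/(2k)$ clipped to $[-k^{-1/4},k^{-1/4}]$. Otherwise let $\lambda_i=0$. We have $G_a\preceq U_a^\top U_a$ and $\tr G_a=\|U_a\|_F^2-\|P_aU_a\|_F^2$. Therefore
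\begin{equation}\label{eq:sum}
\sum_i\log p_{ai}\le m\log\frac\delta{\sqrt{4\pi k}}-\frac mk\log\det G_a+\sum_iA_i+\|Y\|_2\|P_aU_a\|_F^2,
\end{equation}
where
\begin{align*}
A_i&=-\lambda_i\bar y_i+\lambda_i^2\|U_a^\top U_a\|_F^2+C(k|\lambda_i|^3+|\lambda_i|+1/k),\\
Y&=\sum_i\big[\lambda_i(x_ix_i^\top-I)+16\lambda_i^2x_ix_i^\top\big].
\end{align*}
Both $A_i$ and $Y$ depend only on the independent pair $(U_a,X)$.

Condition on $U_a$ with $\|U_a\|_2\le2$, which fails with probability at most $2e^{-cd}$. Put $s=\|U_a^\top U_a\|_F^2/k$, so that $\E\bar y_i^2=2ks$. Without clipping, the first two terms of $A_i$ have mean $-s+s^2/2=-\frac12+\frac12(s-1)^2$. By (P1), clipping and the remaining terms add $O(k^{-1/2})$. By (P2), $\E(s-1)^2\le Ck/d$. So, unconditionally, $\E A_i\le-\frac12+C\xi$.

In an eigenbasis of $U_aU_a^\top$, the conditional mean of $\lambda_i(x_ix_i^\top-I)$ is diagonal by symmetry. Gaussian integration by parts shows that its entries lie in $[0,4/k]$. Together with $\E\lambda_i^4\le C/k^2$, this gives $\|\E[Y\mid U_a]\|_2\le Cm/k$. For a unit vector $u$ and $j\ge2$, each summand of $u^\top Yu$ has $j$-th absolute moment at most $j!\,(C/k)(Ck^{-1/4})^{j-2}$. Bernstein's inequality and a $1/4$-net of the sphere give, with probability at least $1-e^{-d}$,
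\[
\|Y\|_2\le C\big(m/k+\sqrt{md/k}+dk^{-1/4}\big)\le d/16 .
\]
By Cauchy--Schwarz, the exceptional event adds at most $1$ to the mean of \eqref{eq:sum}.

\emph{Step 5: conclusion.} Combine \eqref{eq:overlap}--\eqref{eq:sum}, using $m/k\le d/16$ and $I(U_a;S,U_{<a})=I(U;S)+I(U_a;U_{<a}\mid S)$. We get
\[
\TC\le\sum_{a\ge2}\Big(\frac d8\E\Phi_a+Cm\xi\Big)\le\frac12\big(qI(U;S)+\TC\big)+Cq(qk^2+m\xi).
\]
Thus $\TC/q\le I(U;S)+C(qk^2+m\xi)$. Lemma \ref{lem:rep} gives $I(U;S')\le I(U;S)+B/q+\TC/q$. Both $B/q$ and $qk^2$ are at most $2kd\sqrt\beta$, and $k/d\le\beta$. \qed

\subsection{Proof of Lemma \ref{lem:small}}

In this proof, $\lesssim$ and $O^*(\cdot)$ hide factors $Ck^C$. Let $\cF=\sigma(\cT_t,W)$ and $\hat U=\E[U\mid\cF]$. Let $X$ be the next batch, which is independent of $(U,\cF)$.

\emph{Step 1: the posterior mean.} Let $P_W$ project on the span of $x_1',\ldots,x_j'$. This span is uniformly distributed and independent of $(U,\cT_t)$. Draw a second subspace of the same dimension, uniformly among those orthogonal to it. Given the subspaces, the two projections of $U$ are independent. Their informations about $\cT_t$ therefore add up to at most $I(U;\cT_t)$, and by symmetry each equals $I(W;\cT_t)$. Since $I(U;\cT_t)=I(W;\cT_t)+I_t$, we obtain $I(U;\cT_t)\le2I_t$.

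Given $W$, the law $\pi_W$ of $U$ is Gaussian with mean $P_WU$ and covariance at most $I/d$. By (P3) and orthogonality,
\[
\|\hat U\|_F^2\le\|P_WU\|_F^2+\tfrac2d\KL\big(\mathrm{law}(U\mid\cF)\,\|\,\pi_W\big).
\]
Taking expectations,
\begin{equation}\label{eq:mean}
\E\|\hat U\|_F^2\le(kJ+2I_t)/d .
\end{equation}
Given a running transcript, the density of $\mathrm{law}(U\mid\cF)$ relative to $\pi_W$ is at most $e^h/f(W)$. Here $f$ is the density of $\mathrm{law}(W\mid\cT_t)$ relative to $\mathrm{law}(W)$. The event $f(W)<e^{-h}$ has conditional probability at most $e^{-h}$. Also $\Pr(\|P_WU\|_F^2>\rho)\le e^{-ch}$, since $kJ\le h/2$. Define the $\cF$-measurable event
\[
\cE=\{\cT_t\text{ is running and }\|\hat U\|_F^2\le5\rho\}.
\]
The probability that $\cT_t$ is running but $\cE$ fails is at most $2e^{-ch}$. We write $\E'[\,\cdot\,]=\E[\,\cdot\,1_\cE]$.

\emph{Step 2: the effect of pinning.} Let $O$ be either $\cT_t$, or $(\cT_t,X)$ together with a fixed function of $X^\top U$. Put $\cG=\sigma(O,W)$, $V=U-\E[U\mid\cG]$ and $K_\cG=\E[VV^\top\mid\cG]$. We claim that
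\begin{equation}\label{eq:pin}
\E\|K_\cG\|_F\le Ck/\sqrt J,\qquad\E\big\|\E[U\mid\cG]-\hat U\big\|_F^2\le km/J .
\end{equation}
Let $e_n$ be the minimum mean squared error of $U$ given $O$ and the first $n$ pairs $(x_l',U^\top x_l')$. This sequence decreases within $[0,k]$. So for our random $j$, $\E(e_j-e_{j+n})\le kn/J$. Observing all of $(X,X^\top U)$ is the same as observing $m$ more pairs. With $O=\cT_t$, this proves the second bound.

For the first, put $x=x_{j+1}'$ and $V'=\E[V\mid\cG,x,U^\top x]$. Then $\E\|V'\|_F^2\le k/J$ and $K_\cG x=\E[V'V^\top x\mid\cG,x]$. By Cauchy--Schwarz, $\E\|K_\cG x\|_2\le k/\sqrt J$. Finally, $\E\|Kx\|_2\ge c\|K\|_F$ for every fixed $K$.

\emph{Step 3: the function $F$.} Work on $\cE$, and let $\Lambda=\hat U^\top\hat U$. Choose $U_0\in\R^{d\times k}$, $\cF$-measurable, with orthonormal columns whose span contains $\mathrm{range}(\hat U)$. For replicas $U_1,\ldots,U_q$ define
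\[
\Xi_a=(U_a-\hat U)(I-\Lambda)^{-1/2},\quad\Theta=[U_0,\Xi_1,\ldots,\Xi_q],\quad\Sigma=\Theta^\top\Theta,\quad z_i=\Theta^\top x_i,
\]
\[
\Psi=\frac12\sum_i\big[z_i^\top(I-\Sigma^{-1})z_i-\log\det\Sigma\big].
\]
Step 4 shows that $\Sigma$ is invertible almost surely and that $\Psi_+$ is integrable. Let $\mathsf Q(\cdot\mid X)$ be the law that $\ell$ would have if the vectors $U^\top x_i$ were independent $N(\hat U^\top x_i,I-\Lambda)$. Take
\[
F=e^{-\Psi}\,\mathsf Q(\ell\mid X)^{1-q}\,1\{\text{all replicas give the same }\ell\}.
\]
For fixed replicas and Gaussian $X$, the factor $e^{-\Psi}$ changes the law of each $z_i$ from $N(0,\Sigma)$ to $N(0,I)$. Under the new law, the $q$ label vectors are independent with law $\mathsf Q$, given $X^\top U_0$. So $F$ has average $\sum_\ell\mathsf Q^q\mathsf Q^{1-q}=1$. Lemma \ref{lem:rep}, applied conditionally on $\cF$, gives
\begin{equation}\label{eq:psi}
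\TC+(q-1)\,\E\,\KL\big(\mathrm{law}(\ell\mid X)\,\|\,\mathsf Q(\cdot\mid X)\big)\le\E\Psi .
\end{equation}
This argument works for any batch size and any discretization of the $U^\top x_i$ into sets of positive volume with finite entropy. It also allows fewer replicas, and further conditioning that leaves the batch standard Gaussian and independent of $U$.

\emph{Step 4: the replicas are nearly orthonormal.} Let the replicas be independent given a $\sigma$-field $\cG$ as in Step 2. Let $P_a$ project on the span of $U_0,\ldots,U_{a-1}$, which is also the span of $U_0,\Xi_1,\ldots,\Xi_{a-1}$. Put
\[
G_a=\Xi_a^\top P_a^\perp\Xi_a,\qquad\bar\Xi=\E[\Xi_a\mid\cG],\qquad V_a=\Xi_a-\bar\Xi .
\]
The triple $(\cF,U_a,X)$ has the law of $(\cF,U,X)$. So on $\cE$, all fixed moments of $\|\Xi_a\|_F$, $\|\Xi_a^\top x_i\|_2$, $\|V_a^\top x_i\|_2$, $\|U_0^\top x_i\|_2$ and $\|K_\cG\|_F$ are $\lesssim1$. We claim that
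\begin{equation}\label{eq:gram}
\E'\|\Xi_a^\top\Xi_a-I\|_F^2\lesssim\rho^{49},\quad\E'\|P_a\Xi_a\|_F^2\lesssim\rho^{18},\quad\E'\log_+\frac1{\det G_a}\lesssim\rho^9 .
\end{equation}

For the first bound, with $V=U-\hat U$ we have
\[
V^\top V-(I-\Lambda)=(U^\top U-I)-\hat U^\top V-V^\top\hat U .
\]
Here $\E\|U^\top U-I\|_F^2\lesssim1/d$, and $\E'\|\hat U^\top V\|_F^2\le\E\|K_\cF\|_F\lesssim J^{-1/2}\le\rho^{49}$.

For the second, \eqref{eq:pin} gives $\E'\|\bar\Xi\|_F^2\lesssim m/J\lesssim\rho^{18}$. Given $\cG$, the matrix $V_a$ is independent of $P_a$, which has rank at most $qk$. So
\begin{equation}\label{eq:pv}
\E[\|P_aV_a\|_F^2\mid\cG]\le2\sqrt{qk}\,\|K_\cG\|_F .
\end{equation}
The right side has mean $\lesssim\sqrt{q/J}\lesssim\rho^{29}$.

For the third, the first two bounds give $\E'\|G_a-I\|_F\lesssim\rho^{18}$. This handles the event $\|G_a-I\|_F\le1/2$. The rest of $\cE$ has probability $\lesssim\rho^{18}$. By Cauchy--Schwarz it suffices to show $\E'\log_+^2(1/\det G_a)\lesssim1$.

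Since $P_a^\perp\hat U=0$, we have $\det G_a\ge\det(U_a^\top P_a^\perp U_a)$. Fix a running transcript. The pair $(P_a,U_a)$ has the law of $(P_a,U)$, and $P_a$ is a randomized function of $(W,X,X^\top U)$. Keep this function but replace the law of $U$ by $\pi$. The original probability of any event is at most $e^h$ times its new probability. Under $\pi$, project $U$ on the orthogonal complement of $\mathrm{range}(P_a)$, the $x_i$ and $x_1',\ldots,x_j'$. Conditionally, the result is a centered Gaussian matrix with at least $3d/4$ rows. By (P2), the determinant is at least a product of $k$ variables $\chi_f^2/d$ with $f\ge d/2$. So its original probability of being at most $s^k$ is at most $e^hk(Cs)^{d/4}\le k(C's)^{d/4}$ for small $s$. This proves \eqref{eq:gram}.

\emph{Step 5: reduction to one instance.} Let $\ell$ be the cells seen by the learner, and take $\cG=\sigma(\cF,X,\ell)$. Block Gram--Schmidt gives
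\[
2\Psi=\sum_{a=1}^q\sum_{i=1}^m\big[\|\Xi_a^\top x_i\|_2^2-u_{ai}^\top G_a^{-1}u_{ai}-\log\det G_a\big],\qquad u_{ai}=\Xi_a^\top P_a^\perp x_i .
\]
Use $u^\top G_a^{-1}u\ge2\langle u,v\rangle-v^\top G_av$ with $v=V_a^\top x_i$, and $G_a\preceq\Xi_a^\top\Xi_a$. We obtain
\[
u_{ai}^\top G_a^{-1}u_{ai}\ge(1-\|\Xi_a^\top\Xi_a-I\|_2)\|v\|_2^2+2\langle\bar\Xi^\top P_a^\perp x_i,v\rangle-2\langle V_a^\top P_ax_i,v\rangle .
\]
The middle term has mean zero given $\cG$ and $P_a$. For the last term, $\|X\|_2^2\le9d$ outside an event of probability $2e^{-d/2}$. So \eqref{eq:pv} gives
\[
\frac1m\sum_i\E'\|V_a^\top P_ax_i\|_2^2\lesssim\frac dm\rho^{29}\le\rho^9 .
\]
Also $\E'\|\Xi_a^\top x_i\|_2^2-\E'\|v\|_2^2=\E'\|\bar\Xi^\top x_i\|_2^2$. Put $g=U^\top x_1$ and $\hat g=\hat U^\top x_1$. By \eqref{eq:gram}, Cauchy--Schwarz, symmetry in $i$, and $(I-\Lambda)^{-1}\preceq2I$,
\begin{equation}\label{eq:one}
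\E'\Psi\le qm\Big(\E'\big\|\E[g-\hat g\mid\cG]\big\|_2^2+O^*(\rho^4)\Big).
\end{equation}

\emph{Step 6: before its label is seen, $g$ is nearly Gaussian.} Let $\cF'$ be generated by $\cF$ and $(x_i,\ell_i)_{i\ge2}$. Apply \eqref{eq:psi} conditionally on $\cF'$, with two replicas and the single instance $x_1$. As the label, use the dyadic cube of a given size that contains $g$. Step 4 applies to these replicas, uniformly in the size of the cubes. We have $I-\Sigma^{-1}\preceq\Sigma-I$, $\det\Sigma=\det G_1\det G_2$, and
\[
\|\Sigma-I\|_2\le\sum_{a=1}^2\big(\|\Xi_a^\top\Xi_a-I\|_F+2\|\Theta\|_2\|P_a\Xi_a\|_F\big).
\]
By \eqref{eq:gram} and Cauchy--Schwarz, the right side of \eqref{eq:psi} has $\E'$-mean $\lesssim\rho^9$. As the cubes shrink, the divergence on the left increases to that of the undiscretized laws. Therefore
\begin{equation}\label{eq:clt}
\E'\,\KL\big(\mathrm{law}(g\mid\cF',x_1)\,\|\,N(\hat g,I-\Lambda)\big)\lesssim\rho^9 .
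\end{equation}

\emph{Step 7: the label moves the mean of $g$ only slightly.} Put $y=\|g\|_2^2$ and $\varphi=\E[g-\hat g\mid\cF',x_1,y]$. Choose a version with $\|\varphi\|_2\le b:=\sqrt y+\|\hat g\|_2$ everywhere. By Jensen's inequality, the expectation in \eqref{eq:one} is at most $\E'\|\varphi\|_2^2=\E'Z$, where
\[
Z=2\langle\varphi,g-\hat g\rangle-\|\varphi\|_2^2,\qquad|Z|\le3b\|\varphi\|_2\le3b^2 .
\]
Keep the function $\varphi$, and replace the conditional law of $g$ by $N(\hat g,I-\Lambda)$. By \eqref{eq:clt}, Pinsker's inequality and Cauchy--Schwarz, $\E'Z$ changes by $O^*(\rho^2)$.

Now fix $\cF'$, so that $\hat g\sim N(0,\Lambda)$. Let $\E_0$ denote expectation when $g\sim N(0,I)$ is independent of $x_1$. Write the density of $N(\hat g,I-\Lambda)$ relative to $N(0,I)$ as $1+\langle g,\hat g\rangle+\Upsilon$. Its second moment under $\E_0$ is $\det(I-\Lambda)^{-1}$, and the three terms are orthogonal. Hence
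\[
\E_0\Upsilon^2=\det(I-\Lambda)^{-1}-1-\tr\Lambda\le C\rho^2 .
\]
Since $\E_0[g\mid y]=0$ and $\E_0[gg^\top\mid y]=(y/k)I$,
\[
\E_0(1+\langle g,\hat g\rangle)Z=\E_0\big[2(y/k-1)\langle\varphi,\hat g\rangle-\|\varphi\|_2^2\big]\le\frac4k\tr\Lambda-\frac12\E_0\|\varphi\|_2^2 .
\]
Here we used $\E_0(y/k-1)^2=2/k$. This is where the factor $k$ in the lower bound comes from. Separating the cases $b\le\rho^{-1/4}$ and $b>\rho^{-1/4}$,
\[
|\Upsilon Z|\le\tfrac12\|\varphi\|_2^2+\tfrac92\rho^{-1/2}\Upsilon^2+3\rho^{1/2}|\Upsilon|b^4 .
\]
The last two terms have mean $O^*(\rho^{3/2})$. Thus \eqref{eq:one} becomes
\begin{equation}\label{eq:final}
\E'\Psi\le qm\Big(\frac4k\E\|\hat U\|_F^2+O^*(\rho^{3/2})\Big).
\end{equation}

\emph{Step 8: conclusion.} A stopped transcript gains no information. The new bit adds at most $\log2$. On a running transcript outside $\cE$, the new state adds at most $B$. On $\cE$ we use Lemma \ref{lem:rep} and \eqref{eq:psi}. Therefore
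\[
I_{t+1}-I_t\le\log2+2Be^{-ch}+B/q+\E'\Psi/q .
\]
The first three terms are $O(m\rho^2)$. Inserting \eqref{eq:final} and \eqref{eq:mean}, with $J/d\le2\rho^2$, gives
\[
I_{t+1}-I_t\le\frac{8m}{kd}I_t+O^*(m\rho^{3/2}).\qquad\qed
\]

\end{document}
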